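# Optimal Associative Storage with a Bounded Number of Presentations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A threshold neuron with $m$ inputs and real weights has to store $\alpha m$ random binary associations, which are presented $R$ times in the same order. The load $\alpha$, the number $R$ and the pattern activities are fixed as $m\to\infty$. We admit every storage procedure, local or not, that keeps $o(m^2)$ bits from one pattern to the next and lets no single weight dominate. We characterize exactly, by a Gaussian control problem, the distributions of dendritic potentials that such procedures can produce. Each of them is reached to any accuracy by a local three-term rule with the same number of presentations and a bounded number of variables per synapse.

The association capacity is evaluated in the error-full regime, where both error probabilities approach $1/2$. For one presentation it equals $\arcsin(\rho^2)/(\pi\ln2)$, with $\rho$ the correlation between input and stored address. For faultless addressing this is $0.72$ bits/synapse, against $0.46$ for the covariance rule. As the number of presentations grows, this value rises to $3.43$.

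## 1 Introduction and Overview

Palm and Sommer [1] asked how an associative memory should be designed for optimal performance. They answered the question for one-step learning with two-term rules, where each pair is presented once and a synaptic change depends only on the pre- and postsynaptic activity. Among incremental rules of this kind the covariance rule is best; see also [2]. Three-term rules and non-local procedures are mentioned in [1] but not analyzed. At the other extreme, Cover [4] and Gardner [5] determine which weights exist, regardless of how they could be learned.

Two questions remain between these extremes. What can *any* storage procedure achieve with a given number of presentations? And how much is lost by requiring the procedure to be local?

A procedure with $O(m^2)$ bits of storage can copy the whole list of patterns, so that the number of presentations becomes meaningless. We answer both questions for storage of smaller order. The attainable performance is given by a control problem in which $m$ no longer appears, and locality costs nothing once a third term is allowed.

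Section 2 defines the models and states the main theorem. Section 3 constructs the local rules. Section 4 contains the central argument, which shows that arbitrary procedures can do no better. In Sect. 5 we evaluate retrieval errors and capacities, and Sect. 6 relates the results to the literature.

### 1.1 The Memory Task

We consider one output neuron of a hetero-associative memory. It has to store pairs $(x^k,y^k)\in\{0,1\}^m\times\{0,1\}$, $k=1,\dots,M$. All digits are independent, with $\mathrm{Prob}[x_i^k=1]=p$ and $\mathrm{Prob}[y^k=1]=q$. Throughout, $p,q\in(0,1)$ are fixed and $M/m\to\alpha\in(0,\infty)$. We use the standardized activities

$$\xi_i^k=\frac{x_i^k-p}{\sqrt{p(1-p)}},\qquad \tilde y=\frac{y-q}{\sqrt{q(1-q)}}.$$

The neuron has a weight vector $W\in\mathbb R^m$ of Euclidean norm $|W|=1$ and a threshold $\Theta$. Any other numerical coding of the two input states can be absorbed into $(W,\Theta)$. The result of learning is described by the *profile*

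$$\mu_m=\frac1M\sum_{k=1}^M\delta_{(k/M,\;y^k,\;W\cdot\xi^k)},$$

the joint distribution of position in the list, content and dendritic potential. Distances between distributions are taken in the bounded Lipschitz metric.

### 1.2 Faulty Addressing and Retrieval Errors

As in [1], a faulty input retains each 1 of the address independently with probability $p'\in(0,1]$. Let $\hat\xi$ be this input, standardized with $pp'$ in place of $p$. Its correlation $\rho>0$ with the address satisfies

$$\rho^2=\frac{p'(1-p)}{1-pp'}.$$

The neuron fires if $W\cdot\hat\xi\ge\Theta$. We write $e_1$ and $e_0$ for the error frequencies among the stored pairs with $y^k=1$ and $y^k=0$, averaged over the input faults.

## 2 Models of the Storage Process

### 2.1 General Storage Procedures

A *storage procedure with $R$ presentations and $L$ bits* reads the list of pairs $R$ times in the same order. Its state is a string of $L$ bits. The next state is an arbitrary function of the current state, the current pair, the step number and an independent random tape. The final state and the tape determine $(W,\Theta)$. Computation time is not restricted.

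We call the procedure *admissible* if $L=o(m^2)$ and $|W|_\infty=\max_i|W_i|\to0$ in probability.

Thus each synapse may carry $o(m)$ hidden bits, and the synapses of the neuron may exchange information freely. Several neurons may also pool their states, provided the total is $o(m^2)$, because the contents of the other neurons can be counted as part of the tape.

### 2.2 Local Three-Term Rules

Cut the list into $T$ *blocks* $I_j=\{k:\lceil Tk/M\rceil=j\}$. The storage process then consists of $J=RT$ *stages*. Stage $\tau\in\{1,\dots,J\}$ presents the block $j\equiv\tau\pmod T$, and we call it an *own stage* of that block.

In a *local three-term rule* each synapse $i$ holds finitely many variables $w_i^\sigma$ with prescribed initial values. Neither their number nor $T$ depends on $m$.

- When pair $k$ is presented, the neuron forms the potentials $w^\sigma\cdot\xi^k$. From these, $y^k$ and the stage number it computes a single number, the *third term*.
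- Each plastic synapse adds the product of this number and its own input $\xi_i^k$ to one of its variables.
- At the end of a stage each synapse applies a prescribed linear map to its own variables.

Up to a common normalization, the final weight of a synapse is a prescribed linear combination of its variables.

### 2.3 Gaussian Plans

Let $y$ be a content bit, $U$ a standard normal variable and $B$ a standard Brownian motion on $[0,1]$, all independent. Let $\mathcal B_v$ be generated by $y$, $U$ and $B$ up to time $v$.

A *plan* consists of a number $T$, times $0\le v_0\le\dots\le v_J=1$ with $J=RT$, and random variables $d_1,\dots,d_J$, called *corrections*, such that

$$d_\tau\ \text{is }\mathcal B_{v_{\tau-1}}\text{-measurable},\tag{1}$$

$$E[d_\tau\mid\mathcal B_{v_{\tau-T-1}}]=0\quad\text{for }\tau>T,\tag{2}$$

$$\frac\alpha T\,E d_\tau^2=v_\tau-v_{\tau-1}.\tag{3}$$

Let $D_j$ be the sum of $d_\tau$ over the own stages of block $j$. The *law of the plan* is that of $(t,y,h)$, where $t$ is independent and uniform on $[0,1]$ and

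$$h=B(1)+D_{\lceil Tt\rceil}.$$

The Brownian motion represents crosstalk. By (1), a correction may respond to the crosstalk accumulated so far. By (3), it is paid for with new crosstalk on all patterns. The corrections of one block are orthogonal by (2), so

$$\frac1T\sum_jED_j^2\le\frac1\alpha.\tag{4}$$

We denote by $\mathcal P_R(\alpha)$ the closure of the set of laws of plans. It is compact by (4).

**Theorem 1** *Fix $p,q,\alpha$ and $R$.*

*(a) For every admissible procedure with $R$ presentations, $\mathrm{dist}(\mu_m,\mathcal P_R(\alpha))\to0$ in probability.*

*(b) For every $\mu\in\mathcal P_R(\alpha)$ and $\varepsilon>0$ there is an admissible local three-term rule with $R$ presentations and $O(\log m)$ bits per synapse such that $\mathrm{Prob}[\mathrm{dist}(\mu_m,\mu)\le\varepsilon]\to1$.*

## 3 Analysis of Local Storage

Here we prove Theorem 1(b). We use the following special case of state evolution for approximate message passing. It goes back to [7] for Gaussian matrices. The version for rectangular matrices with independent entries is in [6].

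**State evolution.** Let $Z$ be an $M\times n$ matrix whose entries are independent copies of a bounded variable with mean 0 and variance 1, where $M/n\to\alpha$. Let the vectors $\zeta^k$ be independent of $Z$. Suppose their empirical law converges, with all moments, to that of a vector $\zeta$ with bounded or Gaussian coordinates. For bounded smooth Lipschitz functions $u_\tau$ put

$$u_\tau^k=u_\tau(\zeta^k,N_1^k,\dots,N_{\tau-1}^k),\qquad w^\tau=\frac1nZ^{\mathsf T}u_\tau-\sum_{1\le\sigma<\tau}c_{\tau\sigma}w^\sigma,\qquad N_\tau=Zw^\tau-u_\tau.\tag{5}$$

The constants are defined recursively by $\Omega_{\sigma\tau}=\alpha E[u_\sigma u_\tau]$ and $c_{\tau\sigma}=\alpha E[\partial u_\tau/\partial N_\sigma]$, where $N$ is centered Gaussian with covariance $\Omega$ and independent of $\zeta$. Assume that $\Omega$ is nonsingular. Then the empirical law of $(\zeta^k,N^k)$ converges to that of $(\zeta,N)$, and the empirical law of $(\sqrt n\,w_i^\tau)_\tau$ converges to that of $N$. Both limits include second moments.

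**Preparing the plan.** It suffices to approximate the law of a plan. Omit the stages with $v_\tau=v_{\tau-1}$, whose corrections vanish. Put $N_\tau=B(v_\tau)-B(v_{\tau-1})$ and $B(v_0)=\sqrt{v_0}\,G$ with $G$ standard normal.

The Brownian bridges on the intervals of this partition are independent of the increments. Together with $U$, they can be generated measurably from one further standard normal variable $U'$. Hence $d_\tau$ is a function of $y,U',G$ and the $N_\sigma$ with $\sigma<\tau$.

Approximate these functions in $L^2$ by bounded smooth Lipschitz functions. Within each block apply Gram–Schmidt orthogonalization in the order of the stages, and rescale to restore (3). The resulting corrections, again called $d_\tau$, are arbitrarily close to the original ones. They depend only on the permitted variables and are orthogonal within each block.

**The rule.** Reserve two groups of $\lfloor\sqrt m\rfloor$ input lines, each carrying a fixed unit vector with equal entries. Call their potentials $U'^k$ and $G^k$, and call the second vector $w^0$. Let $Z$ contain the addresses on the remaining $n$ lines. Run (5) with

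$$\zeta^k=(k/M,\lceil Tk/M\rceil,y^k,U'^k,G^k),$$

taking $u_\tau=d_\tau$ on the block of stage $\tau$ and $u_\tau=0$ on the other blocks.

This is a local three-term rule. When pair $k$ is presented in stage $\tau$, the neuron recovers $N_1^k,\dots,N_{\tau-1}^k$ successively from the potentials $w^\sigma\cdot\xi^k$. It then uses $u_\tau^k/n$ as the third term. The subtraction in the formula for $w^\tau$ takes place inside each synapse at the end of the stage.

By induction, orthogonality and (3) give $\Omega=\mathrm{diag}(v_\tau-v_{\tau-1})$, so state evolution applies. The vector $\sqrt{v_0}\,w^0+\sum_{\tau\ge1}w^\tau$ has norm tending to 1. Its largest coordinate tends to 0, because second moments converge. Its potential on pair $k$ is

$$\sqrt{v_0}\,G^k+\sum_\tau(N_\tau^k+u_\tau^k),$$

which has the required limit law.

Finally, all variables are polynomially bounded in $m$, and each of the boundedly many stages amplifies rounding errors at most polynomially. Hence $O(\log m)$ bits per variable suffice. ∎

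## 4 Information Theory of the Storage Process

We now prove Theorem 1(a). The idea is to follow the best prediction of the final weights while the list is read. Once a little side information is given, each change of this prediction acts as fresh Gaussian noise on all blocks that are not being presented.

Suppose that $\mathrm{Prob}[\mathrm{dist}(\mu_m,\mathcal P_R(\alpha))>\varepsilon]\ge\varepsilon$ along a subsequence. Fix a large $T$, depending only on $\varepsilon$ and $p$. For a suitable sequence $\eta_m\to0$ we can fix the tape and the contents so that the frequency of $y^k=1$ in every block tends to $q$, and the event

$$\mathcal A=\{\mathrm{dist}(\mu_m,\mathcal P_R(\alpha))>\varepsilon,\ |W|_\infty\le\eta_m\}$$

has probability at least $\varepsilon/2$. From now on only the addresses are random. Constants $C$ do not depend on $m$. Entropy $H$ and mutual information $I$ are measured in nats.

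### 4.1 Choice of the Side Information

Let $\pi_\tau$ be the list of states at the ends of stages $1,\dots,\tau$, with $\pi_0$ empty. For a set $S$ of indices let $\xi_S=(\xi^k)_{k\in S}$. Prescribing $\pi_\tau$ and $\xi_S$ imposes conditions each of which concerns a single block. Therefore

$$\text{the blocks are independent given }(\pi_\tau,\xi_S).\tag{6}$$

We may assume $L\ge m$. Put $s=\sqrt{JL}$ and $\ell=\sqrt{sm}$. Then $\ln m\ll s\ll\ell\ll m$ and $H(\pi_J)\le s^2$.

For a function $Y$ of the addresses, let $\mathcal F_\tau$ be generated by $(\pi_\tau,Y,\xi_S)$. Choose $Y$ and $S$ to minimize

$$\Psi=\sum_{\tau=0}^J\Big(E\big|W-E[W\mid\mathcal F_\tau]\big|^2+\frac{H(Y\mid\pi_\tau,\xi_S)}{s}\Big)+\frac{H(\pi_J\mid\xi_S)}{s^2}+\frac{|S|}{\ell}.$$

A minimum exists, since the sample space has finitely many partitions. Define

$$\Delta_0=E[W\mid\mathcal F_0],\qquad\Delta_\tau=E[W\mid\mathcal F_\tau]-E[W\mid\mathcal F_{\tau-1}]\quad(\tau\ge1).$$

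Then $W=\sum_{\tau=0}^J\Delta_\tau$ and $|\Delta_\tau|\le2$. For $\tau\ge1$ let $\lambda_\tau$ be the largest eigenvalue of $E[\Delta_\tau\Delta_\tau^{\mathsf T}\mid\mathcal F_{\tau-1}]$.

**Proposition 1** *We have $|S|=o(m)$. Uniformly over pairs $z=(\xi^k,\xi^{k'})$ with distinct $k,k'\in I_j\setminus S$:*

*(i) $I(z;\mathcal F_0)=o(1)$, and $I(z;\mathcal F_\tau\mid\mathcal F_{\tau-1})=o(1)$ if $\tau\ge1$ is not an own stage of block $j$;*

*(ii) $I(z;\mathcal F_\tau)=o(s)$ for every $\tau$.*

*Moreover, for $\tau\ge1$:*

*(iii) $E\lambda_\tau\le C/s$ and $E|\Delta_\tau|_\infty\to0$.*

*Proof.* Constant $Y$ and empty $S$ give $\Psi\le J+2$. Hence $|S|\le(J+2)\ell$.

Adding $k,k'$ to $S$ does not increase the prediction errors in $\Psi$. Minimality therefore gives

$$\frac1s\sum_\tau I(z;Y\mid\pi_\tau,\xi_S)+\frac1{s^2}I(z;\pi_J\mid\xi_S)\le\frac2\ell.$$

Since $z$ is independent of $\xi_S$, it follows that $I(z;\mathcal F_0)\le2s/\ell$ and $I(z;\mathcal F_\tau)\le2s^2/\ell+2s/\ell$. This proves (ii) and the first part of (i). Furthermore,

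$$I(z;\mathcal F_\tau\mid\mathcal F_{\tau-1})\le I(z;\pi_\tau\mid\pi_{\tau-1},\xi_S)+I(z;Y\mid\pi_\tau,\xi_S).$$

If stage $\tau$ presents another block, the first term vanishes by (6). The second is at most $2s/\ell$. This completes (i).

For (iii), replace $Y$ by $(Y,Y')$, where $Y'$ is $\mathcal F_\tau$-measurable. No prediction error increases, and the one at time $\tau-1$ decreases by the left side of (7). Each of the $J+1$ entropies of $Y$ increases by at most $H(Y')$. Minimality gives

$$E\big|E[\Delta_\tau\mid\mathcal F_{\tau-1},Y']\big|^2\le(J+1)H(Y')/s.\tag{7}$$

Let $e$ be an $\mathcal F_{\tau-1}$-measurable unit eigenvector for $\lambda_\tau$, and take $Y'=\lfloor\sqrt s\;e\cdot\Delta_\tau\rfloor$. The left side of (7) is then at least $E\lambda_\tau-1/s$. An integer variable has entropy at most $C+\ln(1+E|Y'|)$. Therefore

$$sE\lambda_\tau\le1+(J+1)\Big(C+\ln\big(2+\sqrt{sE\lambda_\tau}\big)\Big),$$

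which bounds $sE\lambda_\tau$.

Next take for $Y'$ the index and the sign of a coordinate of $\Delta_\tau$ with largest modulus. Then (7) gives $(E|\Delta_\tau|_\infty)^2\le(J+1)\ln(2m)/s\to0$. ∎

### 4.2 Crosstalk Is Gaussian

Put $X_\tau^k=\xi^k\cdot\Delta_\tau$. For $b\in\mathbb R^m$ let $\chi(b)$ be the expectation of $e^{\mathrm i\xi\cdot b}$ for a fresh random address $\xi$. The index $\tau=0$ is not an own stage of any block.

**Proposition 2** *Let $\tau\ge0$ not be an own stage of block $j$. For fixed $y\in\{0,1\}$ and real $\omega_0,\dots,\omega_\tau$,*

$$\frac1M\sum_{k\in I_j:\,y^k=y}\exp\Big(\mathrm i\sum_{\sigma<\tau}\omega_\sigma X_\sigma^k\Big)\Big(e^{\mathrm i\omega_\tau X_\tau^k}-\chi(\omega_\tau\Delta_\tau)\Big)\longrightarrow0\quad\text{in }L^2.$$

*Proof.* Expand the squared modulus. The terms with $k=k'$ or with an index in $S$ contribute $o(1)$. Consider any other term, and let $z=(\xi,\xi')$ be its two addresses.

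For $\tau=0$, Proposition 1(i) and Pinsker's inequality allow us to make $z$ independent of $\mathcal F_0$ at a cost $o(1)$. The expectation of the term is then zero.

For $\tau\ge1$, the same argument allows us to make $z$ and $\Delta_\tau$ conditionally independent given $\mathcal F_{\tau-1}$. The factors with $\sigma<\tau$ have modulus one and depend only on $z$ and $\mathcal F_{\tau-1}$. It therefore suffices to prove $E|\varphi(z)|\to0$, where for fixed $\xi,\xi'$

$$\varphi(\xi,\xi')=E\big[g(\xi)\overline{g(\xi')}\mid\mathcal F_{\tau-1}\big],\qquad g(\xi)=e^{\mathrm i\omega_\tau\xi\cdot\Delta_\tau}-\chi(\omega_\tau\Delta_\tau).$$

Fix an atom of $\mathcal F_{\tau-1}$. Under the unconditioned product law $P_0$ of $z$, the function $\varphi$ has mean zero. By Taylor's formula, flipping the $i$-th digit of $\xi$ changes $\varphi$ by at most

$$C\,\big|E[\Delta_{\tau,i}\,a\mid\mathcal F_{\tau-1}]\big|+C\,E[\Delta_{\tau,i}^2\mid\mathcal F_{\tau-1}].$$

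Here $a=e^{\mathrm i\omega_\tau\xi\cdot\Delta_\tau}\overline{g(\xi')}$ does not depend on $i$, and $|a|\le2$.

The squares of the first expectations sum to at most $4\lambda_\tau$, by the Cauchy–Schwarz inequality in every direction. The second expectations are each at most $\lambda_\tau$ and sum to at most 4. The same bounds hold for $\xi'$. Thus, at every point $z$, the sum of the squared changes over all digits is at most $C\lambda_\tau$.

If a real function of independent bits has such a sum bounded everywhere by $c$, it exceeds its mean by $r$ with probability at most $e^{-r^2/2c}$ [8, Theorem 6.7]. Applied to $\pm\mathrm{Re}\,\varphi$ and $\pm\mathrm{Im}\,\varphi$, this yields

$$E_{P_0}\exp\big(|\varphi|^2/(C\lambda_\tau)\big)\le2.$$

(If $\lambda_\tau=0$, then $\varphi=0$.) Let $K$ be the relative entropy, with respect to $P_0$, of the law of $z$ on our atom. The variational inequality for relative entropy gives

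$$E[|\varphi(z)|^2\mid\mathcal F_{\tau-1}]\le C\lambda_\tau(K+1).$$

Now $EK=I(z;\mathcal F_{\tau-1})=o(s)$. Taking square roots and applying Cauchy–Schwarz, we obtain

$$E|\varphi(z)|\le\big(C\,E\lambda_\tau\,(EK+1)\big)^{1/2}\to0.\qquad∎$$

### 4.3 From the Procedure to a Plan

**Passing to the limit.** For $\sigma<\tau$ we have $E(\Delta_\sigma\cdot\Delta_\tau)^2\le4E\lambda_\tau\to0$. By [9, Theorem 5.39], with probability tending to 1 the address matrix of each block has operator norm at most

$$(1+\delta)\sqrt m,\qquad\delta=C_p\sqrt{\alpha/T},\tag{8}$$

where $C_p$ depends only on $p$.

Since $\mathrm{Prob}[\mathcal A]\ge\varepsilon/2$, we can select one outcome in $\mathcal A$ for each large $m$ of our subsequence such that (8) holds and the following quantities tend to zero:

- the products $\Delta_\sigma\cdot\Delta_\tau$ for $\sigma\ne\tau$;
- the norms $|\Delta_\tau|_\infty$ for $\tau\ge1$;
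- the averages in Proposition 2 for all rational $\omega$.

On $\mathcal A$ this also gives $|\Delta_0|_\infty\to0$. Pass to a subsequence along which $|\Delta_\tau|^2\to a_\tau$ and, in each block, the empirical law of $(y^k,X_0^k,\dots,X_J^k)$ converges. Tightness follows from (8). We have $\sum_\tau a_\tau=1$, and the central limit theorem gives $\chi(\omega\Delta_\tau)\to e^{-\omega^2a_\tau/2}$.

Let $(y,X_0,\dots,X_J)$ have the limit law of block $j$. By Proposition 2, whenever $\tau$ is not an own stage, $X_\tau$ is centered normal with variance $a_\tau$ and independent of $(y,X_0,\dots,X_{\tau-1})$. For the own stages, (8) and Fatou's lemma give, for every $\nu\ge0$,

$$\frac\alpha T\,E\Big(\sum_{\text{own }\tau>\nu}X_\tau\Big)^2\le(1+\delta)^2\sum_{\text{own }\tau>\nu}a_\tau.\tag{9}$$

**Brownian representation.** Put $v_\tau=a_0+\dots+a_\tau$ and $v_{-1}=0$. We realize the limit law step by step on the space of Sect. 2.3. If $\tau$ is not an own stage, take $X_\tau=B(v_\tau)-B(v_{\tau-1})$. At an own stage, draw $X_\tau$ from its conditional law given the earlier variables, using fresh randomness extracted from $U$. This $X_\tau$ is $\mathcal B_{v_{\tau-1}}$-measurable. Define

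$$D_j=(1+\delta)^{-1}\sum_{\text{own }\tau}X_\tau.$$

The limiting potential $\sum_\tau X_\tau$ differs from $B(1)+D_j$ by $\delta D_j$ and by the Brownian increments of the own stages. By (9), the mean square of this difference, averaged over $j$, is at most

$$2\delta^2/\alpha+2/T=(2C_p^2+2)/T.$$

Replacing $k/M$ by a uniform position within its block costs at most $1/T$. For large $T$, the selected profiles are therefore eventually within $\varepsilon$ of the law of $(t,y,B(1)+D_{\lceil Tt\rceil})$. It remains to show that this is the law of a plan.

**Making each correction as early as possible.** Keep the variables $D_j$ fixed, and let $v=(v_0,\dots,v_J)$ be any nondecreasing sequence in $[0,1]$. Put

$$D_j^\nu=E[D_j\mid\mathcal B_{v_{\tau-1}}],$$

where $\tau$ is the last own stage of block $j$ with $\tau\le\nu$. Put $D_j^\nu=0$ if there is no such stage. Define

$$\Lambda(v)_\nu=1-\frac\alpha T\sum_jE(D_j-D_j^\nu)^2.$$

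This is nondecreasing in $\nu$ and monotone in $v$. By martingale convergence it is continuous under increasing limits in $v$.

For the sequence $v$ constructed above, the sum of the own $X_\sigma$ with $\sigma\le\nu$ is measurable with respect to the field defining $D_j^\nu$. Conditional expectation minimizes the mean square error, so (9) gives

$$\Lambda(v)_\nu\ge1-\sum_{\tau>\nu}a_\tau=v_\nu.$$

The iterates of $\Lambda$ therefore increase to a fixed point with $v_J=1$. At this fixed point $D_j^J=D_j$. For each own stage $\tau$ of block $j$ set $d_\tau=D_j^\tau-D_j^{\tau-1}$. Conditions (1) and (2) hold by construction, and (3) follows from $\Lambda(v)=v$ and Pythagoras' theorem.

We have found a plan whose law is within $\varepsilon$ of a profile in $\mathcal A$. This contradiction proves Theorem 1(a). ∎

## 5 Model Performance

### 5.1 Retrieval Errors and Fault Tolerance

Let $\psi_\rho(h)=\mathrm{Prob}[\rho h+\sqrt{1-\rho^2}\,G\ge0]$ with $G$ standard normal. For $\mu\in\mathcal P_R(\alpha)$ and $\theta\in[-\infty,\infty]$ put

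$$e_1=1-E_\mu[\psi_\rho(h-\theta)\mid y=1],\qquad e_0=E_\mu[\psi_\rho(h-\theta)\mid y=0].\tag{10}$$

Let $\mathcal E_R(\alpha,\rho)$ be the set of all these pairs.

**Corollary** *For every admissible procedure with $R$ presentations, the distance of its error pair from $\mathcal E_R(\alpha,\rho)$ tends to zero in probability. Local three-term rules with $R$ presentations approach every point of this set.*

*Proof.* Given the stored data, $W\cdot\hat\xi^k$ has mean $\rho\,W\cdot\xi^k$ and variance $(1-\rho^2)\sum_iW_i^2x_i^k/p$. By (8) with $T=1$, the mean square over $k$ of $\sum_iW_i^2x_i^k-p$ is $O(\sum_iW_i^4)=o(1)$.

For $\rho<1$, the Berry–Esseen theorem now shows that the errors are given, up to $o(1)$, by (10) with $\mu=\mu_m$ and $\theta=\Theta/\rho$. For $\rho=1$ this is exact. The map (10) is continuous at every point of the compact set $\mathcal P_R(\alpha)\times[-\infty,\infty]$, because $h$ has no atoms (Appendix 1). Theorem 1 gives both claims. ∎

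We will use the quantity

$$Q=E_\mu[\tilde y\,\psi_\rho(h-\theta)]=\sqrt{q(1-q)}\,(1-e_1-e_0).$$

With $\Phi$ the normal distribution function, and for $\rho^2v<1$, let

$$V_v(b)=E\psi_\rho\big(b+\sqrt{1-v}\,G\big)=\Phi\Big(\frac{\rho b}{\sqrt{1-\rho^2v}}\Big).$$

A Gaussian integration yields

$$\kappa(v):=E\,V_v'(B(v))^2=\frac{\rho^2}{2\pi\sqrt{1-\rho^4v^2}},\qquad\int_0^1\kappa(v)\,dv=\frac{\arcsin\rho^2}{2\pi}.\tag{11}$$

### 5.2 One-Step Learning

**Theorem 2** *At every load $\alpha$, all pairs in $\mathcal E_1(\alpha,\rho)$ satisfy*

$$e_1+e_0\ge1-\sqrt{\frac{\arcsin\rho^2}{2\pi\alpha\,q(1-q)}}.$$

*Proof.* By continuity it suffices to treat plans and finite $\theta$. A block with $d_j=0$ contributes nothing to $Q$. For any other block put $v=v_{j-1}<1$ and $b=B(v)-\theta$. The later crosstalk is independent of $\mathcal B_v$, so the contribution of this block is

$$\frac1T\,E\big[\tilde y\,(V_v(b+d_j)-V_v(b))\big].$$

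For every $\gamma>0$ and every real $d$,

$$V_v(b+d)-V_v(b)-\frac{d^2}{2\gamma}\le\int_0^\infty\big(V_v'(b+r)-r/\gamma\big)_+\,dr.$$

The function $(V_v'(\cdot)-r/\gamma)_+$ is even and decreases away from zero. Its expectation under a shifted centered Gaussian is therefore largest for zero shift. The expectation of the right side is thus at most

$$\int_0^\infty E\big(V_v'(B(v))-r/\gamma\big)_+\,dr=\gamma\kappa(v)/2.$$

Optimizing $\gamma$ gives

$$E[V_v(b+d_j)-V_v(b)\mid y]\le\sqrt{\kappa(v)\,E[d_j^2\mid y]}.$$

By reflection the same bound holds for the negative of the left side. Apply Cauchy–Schwarz first over $y$ and then over the blocks, and use (3):

$$Q\le\sum_j\sqrt{\frac{\kappa(v_{j-1})(v_j-v_{j-1})}{\alpha T}}\le\Big(\frac1\alpha\int_0^1\kappa\Big)^{1/2}.\qquad∎$$

The *association capacity* of [1] is $\alpha\,\mathcal I(e_1,e_0)$, where $\mathcal I$ is the transinformation in bits between a content digit and the retrieved digit. For $q=1/2$ and $e_1=e_0=e\le1/2$ we have $\mathcal I\le(1-2e)^2$. In this case Theorem 2 limits admissible one-step learning to 1 bit/synapse at every load, half the value of Cover and Gardner.

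### 5.3 Capacity in the Error-Full Regime

In the error-full regime of Nadal and Toulouse [3] the load is large and both errors approach $1/2$. The optimal capacity with $R$ presentations is

$$A_R(\rho)=\lim_{\eta\to0}\limsup_{\alpha\to\infty}\ \max\Big\{\alpha\,\mathcal I(e_1,e_0):(e_1,e_0)\in\mathcal E_R(\alpha,\rho),\ |e_1-\tfrac12|,|e_0-\tfrac12|\le\eta\Big\}.$$

**Theorem 3** *For every $q\in(0,1)$ and $\rho\in(0,1]$ we have $A_R(\rho)=2\Gamma_R^2/\ln2$, where*

$$\Gamma_R=\sup\ \sum_{\tau=1}^{RT}\sqrt{\frac{(v_\tau-v_{\tau-1})\big(\kappa(v_{\tau-1})-\kappa(v_{\tau-T-1})\big)}{T}}.\tag{12}$$

*The supremum is over all $T$ and $0\le v_0<\dots<v_{RT}=1$, and $\kappa(v_\sigma)$ is read as 0 for $\sigma<0$. In particular,*

$$A_1(\rho)=\frac{\arcsin\rho^2}{\pi\ln2}.$$

*With $v_*=\min\{1,1/(\sqrt2\rho^2)\}$,*

$$\lim_{R\to\infty}\Gamma_R=\sup_R\Gamma_R=\sqrt{v_*\kappa(v_*)}+\int_{v_*}^1\sqrt{\kappa'(v)}\,dv.\tag{13}$$

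*Proof.* If both errors are within $\eta$ of $1/2$, then $\mathcal I=(2/\ln2)Q^2(1+O(\eta))$. By (4), $h$ approaches a standard normal variable independent of $y$ as $\alpha\to\infty$. For large $\alpha$ the condition on the errors therefore forces $\theta=O(\eta)$, and it is satisfied by $\theta=0$.

*Linearization.* Let $\rho<1$. Taylor's formula and (4) give, uniformly over plans,

$$Q=\frac1T\sum_\tau E\big[d_\tau\,\tilde y\,\psi_\rho'(B(1))\big]+O\big(1/\alpha+|\theta|/\sqrt\alpha\big).$$

The martingale

$$K(v)=E[\tilde y\,\psi_\rho'(B(1))\mid\mathcal B_v]=\tilde y\,V_v'(B(v))$$

satisfies $EK(v)^2=\kappa(v)$. By (1) and (2), the expectation belonging to stage $\tau$ equals

$$E\big[d_\tau\,(K(v_{\tau-1})-K(v_{\tau-T-1}))\big],$$

with the second $K$ omitted for $\tau\le T$. Cauchy–Schwarz and (3) bound the modulus of the main term of $Q$ by $\Gamma_R/\sqrt\alpha$.

Conversely, take any strictly increasing times and choose each $d_\tau$ proportional to this martingale difference, normalized by (3). This is a plan, and equality holds in Cauchy–Schwarz. This proves the formula for $A_R$ when $\rho<1$.

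The power series of $\kappa$ in $v$ has nonnegative coefficients that increase with $\rho$. Hence (12) increases to its value at $\rho=1$ as $\rho\uparrow1$. Proposition 4 in Appendix 2 then extends the formula to $\rho=1$.

*One presentation.* Cauchy–Schwarz gives $\Gamma_1^2\le\int_0^1\kappa$. For $\rho<1$, equality is approached by cutting $[0,1]$ into many intervals with equal integrals of $\kappa$. The case $\rho=1$ follows by monotonicity. Now use (11).

*Many presentations.* The ratio $\kappa(v)/v$ is strictly decreasing on $(0,v_*]$. If $v_*<1$, then $\kappa'(v_*)=\kappa(v_*)/v_*$. Put $f_*=\sqrt{\kappa(v_*)/v_*}$. Let $f=f_*$ on $[0,v_*]$ and $f=\sqrt{\kappa'}$ beyond $v_*$, so that $f$ is nondecreasing.

Term $\tau$ of (12) is at most

$$\frac12(v_\tau-v_{\tau-1})f(v_{\tau-1})+\frac{\kappa(v_{\tau-1})-\kappa(v_{\tau-T-1})}{2Tf(v_{\tau-1})}.$$

Summing the second part block by block, we obtain

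$$\Gamma_R\le\frac12\Big(\int_0^1f+\frac{\kappa(0)}{f_*}+\int_0^1\frac{\kappa'}f\Big).$$

This is the right side of (13).

For the lower bound take $T=1$, $v_0=0$ and initially $v_\tau=\kappa(v_{\tau-1})/f_*^2$, an iteration of the kind used in [10]. These times increase to $v_*$. The corresponding terms of (12) equal $f_*(v_\tau-v_{\tau-1})$, so their sum approaches $\sqrt{v_*\kappa(v_*)}$. After many such steps, continue to 1 in equal small steps. Their contribution approaches the integral in (13). ∎

For one presentation the proof supplies an asymptotically optimal third term. Up to a factor depending on the stage, it is

$$(y-q)\exp\Big(-\frac{\rho^2b^2}{2(1-\rho^2v)}\Big),$$

where $b$ is the current dendritic potential and $v$ the fraction of the final squared weight norm built up so far. This is the covariance rule, applied mainly to patterns whose potential is near the threshold.

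For $\rho=1$, the right side of (13) equals

$$\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\Big).$$

**TABLE 1.** Error-full association capacity for faultless addressing.

| Storage procedure | bits/synapse |
|---|---|
| Covariance rule [1, 3] | $1/(\pi\ln2)\approx0.46$ |
| Optimum with one presentation | $1/(2\ln2)\approx0.72$ |
| Optimum with $R$ presentations, $R\to\infty$ | $\approx3.43$ |

The second value is also the one found in [1] for high-fidelity storage of sparse contents. Here it arises at every fixed content activity, at the opposite end of the fidelity scale.

## 6 Discussion

### 6.1 Scope of the Results

The condition $L=o(m^2)$ cannot be weakened to $O(m^2)$. With $M(m+1)$ bits a procedure can keep all pairs. For $\alpha<1$ it can then apply the pseudo-inverse rule, whose potentials take only two values. By Appendix 1, no such profile lies in $\mathcal P_R(\alpha)$.

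The condition $|W|_\infty\to0$ excludes dominant synapses, which can add non-Gaussian offsets to the potential. We have not treated binary weights, changing presentation orders, or activities that vanish with $m$. The theorem also does not cover a square network that pools the states of all its $m^2$ synapses during learning. At finite load the optimum is given as a variational problem, and closed forms were obtained only in the error-full regime.

### 6.2 Relations to Other Approaches

The closest lower bounds known to us are those of Dagan, Kur and Shamir [11]. They show that a single pass needs quadratic storage to find an approximate null vector of Gaussian data, or to separate specially constructed data sets. Storage lower bounds are also known for inferring a hidden rule [12, 13, 14] and for continual learning [15]. These results concern orders of magnitude. Theorem 1 determines the whole attainable set, for every fixed number of presentations.

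Exact optimality has been studied within prescribed classes of algorithms, such as modulated Hebbian rules for generalization [16] and first-order methods for estimation [17]. Theorem 1(a) makes no assumption on the form of the updates.

Building a solution from orthogonal increments is due to Subag [18] and Montanari [19], and for the perceptron to El Alaoui and Sellke [20]. Montanari and Zhou [21] use stochastic control to describe distributions of projections reachable by message passing, without a limit on the number of passes. Section 3 adapts this method to blockwise presentation. Formula (13) has the form of the threshold that Huang and Sellke [22] proved for Lipschitz algorithms in spherical spin glasses. In our setting it follows from a bound on storage.

Property (6) is the rectangle property of communication protocols. The choice of side information in Sect. 4.1 draws on the idea of removing correlations by conditioning [23, 24].

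### 6.3 Summary

- For fixed load, activities and number of presentations, Gaussian plans describe exactly what admissible storage procedures can achieve. The description includes errors, margins, fault tolerance and the dependence on the age of a memory.
- Local three-term rules approach every such performance with the same number of presentations. Non-local computation and up to $o(m)$ hidden bits per synapse bring no asymptotic gain.
- In the error-full regime, the optimal tradeoff between capacity and fault tolerance for admissible one-step learning is $\arcsin(\rho^2)/(\pi\ln2)$.

## Appendix 1

The following fact is used in Sect. 5.1.

**Proposition 3** *Under every $\mu\in\mathcal P_R(\alpha)$ the potential $h$ has no atoms.*

*Proof.* Consider a plan. For small $\epsilon_0>0$ put $\epsilon_{i+1}=\epsilon_i^{1/3}$. The $R+1$ intervals $(1-\epsilon_{i+1}^2,\,1-\epsilon_i^2)$, $i=0,\dots,R$, are disjoint. Block $j$ has only $R$ own stages $\tau$, so one of these intervals contains none of its times $v_{\tau-1}$. Let $i=i(j)$ be its index.

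Let $D_j'$ be the sum of the corrections of block $j$ with $v_{\tau-1}\ge1-\epsilon_i^2$. By (2) and (3),

$$\frac1T\sum_{j:\,i(j)=i}E D_j'^2\le\epsilon_i^2/\alpha.$$

In block $j$, the variable $h-D_j'$ is the sum of the Brownian increment over the chosen interval and an independent variable. For small $\epsilon_0$ its density is therefore at most $1/\epsilon_{i+1}$. Distinguishing whether $|D_j'|$ exceeds $\sqrt{\epsilon_i}$, we find

$$\mathrm{Prob}[|h-\theta|<\epsilon_0]\le\sum_{i=0}^R\big(\epsilon_i/\alpha+4\epsilon_i^{1/6}\big).$$

This bound is uniform over plans and $\theta$. It passes to weak limits and tends to zero with $\epsilon_0$. ∎

## Appendix 2

The following estimate is used in Sect. 5.3 to treat faultless addressing.

**Proposition 4** *There are numbers $c_\rho$ and $C_\rho$, with $c_\rho\to0$ as $\rho\uparrow1$, such that for all $\alpha$, $R$, $\theta$ and $\mu\in\mathcal P_R(\alpha)$,*

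$$\big|E_\mu[\tilde y\,(\psi_1-\psi_\rho)(h-\theta)]\big|\le c_\rho/\sqrt\alpha+C_\rho/\alpha.$$

*Proof.* We use the following inequality [25, Proposition 2.1]. Suppose a uniformly bounded class of centered functions has variances at most $\sigma^2$, and its $L^2$ covering numbers are at most $(C/\epsilon)^V$ under every probability measure. Then the expected supremum of the modulus of the mean over $M$ independent samples is at most

$$C'\Big(\sigma\sqrt{V\ln(C/\sigma)/M}+V\ln(C/\sigma)/M\Big).$$

Apply this to the functions $\tilde y\,(\psi_1-\psi_\rho)(W\cdot\xi-\theta)$, where $|W|=1$ and $|W|_\infty\le\eta_m\to0$. They are centered, since $y$ and $\xi$ are independent. Both $\psi_1$ and $\psi_\rho$ are monotone, so we may take $V=O(m)$ [26, Sect. 2.6].

By the Berry–Esseen theorem, for large $m$ we may take $\sigma^2=\min\{1,\int(\psi_1-\psi_\rho)^2\}$. This tends to zero as $\rho\uparrow1$. The asserted bound therefore holds asymptotically, in expectation, for the profile of every admissible procedure. Theorem 1(b) and Proposition 3 transfer it to $\mathcal P_R(\alpha)$. ∎
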